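# Sharp asymptotics for optimal monotonicity-preserving Runge-Kutta methods of order four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest stepsize for which an $s$-stage Runge-Kutta method inherits monotonicity from the forward Euler method, when no downwind operator is used. Ferracina & Spijker (2005) reduced the search for optimal methods to maximizing Kraaijevanger's coefficient, and conjectured formulae for the optimal singly-diagonally-implicit (SDIRK) methods of orders two and three. These methods were recently proved optimal among all Runge-Kutta methods.

We determine the optimum at order four, as $s\to\infty$, with the exact constant in its second term. Over all Runge-Kutta methods it is $2s-s^{2/3}+O(s^{1/2})$. Over SDIRK methods it is $2s-(8/5)^{1/3}s^{2/3}+o(s^{2/3})$, so these methods are not optimal for large $s$. We also find the exact constant when any fixed linear order $q\ge4$ is prescribed together with a classical order $p\le4$. It is the largest real zero of a Hankel determinant, and diagonally implicit methods with at most two distinct diagonal entries attain it asymptotically.

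**Key words:** monotonicity, strong-stability-preserving (SSP), Kraaijevanger's coefficient, SDIRK method, linear order, moment problem.

## 1 Introduction.

### 1.1 Monotonicity and Kraaijevanger's coefficient.

Let $U'=F(U)$ be a differential equation in a real vector space. An $s$-stage Runge-Kutta method advances the solution by

$$y_i=u_{n-1}+\Delta t\sum_{j=1}^s a_{ij}F(y_j)\quad(1\le i\le s),\qquad u_n=u_{n-1}+\Delta t\sum_{j=1}^s b_jF(y_j).$$

We identify the method with the matrix $K=\binom{A}{b^T}$. It is *diagonally implicit* (DIRK) if $A$ is lower triangular, and SDIRK if in addition all $a_{ii}$ have the same positive value.

Suppose that a convex function $\|\cdot\|$ satisfies $\|v+\tau_0F(v)\|\le\|v\|$ for all $v$, with $\tau_0>0$. One wants $\|u_n\|\le\|u_{n-1}\|$ for $0<\Delta t\le r\tau_0$, with $r$ as large as possible. Following Shu & Osher (1988), this is proved by representing the method through convex combinations of Euler steps.

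Let $e$ denote a vector of ones, and read inequalities entry-wise. The coefficient $R(K)$ of Kraaijevanger (1991) is the supremum of the $r\ge0$ for which

$$I+rA\text{ is invertible},\qquad rK(I+rA)^{-1}\ge0,\qquad rK(I+rA)^{-1}e\le e.\tag{1.1}$$

The following is the case without downwind operators of Theorems 2.5 and 2.6 in Ferracina & Spijker (2005).

**Theorem 1.1 (Ferracina and Spijker).**

(i) *Condition (1.1) holds for every finite $r\in[0,R(K)]$.*

(ii) *If $K\ge0$, then $R(K)$ is the supremum of the stepsize coefficients of all generalized Shu-Osher representations of $K$.*

Their Theorem 3.1 concludes that the best coefficient in a class of such methods, if finite and attained, is found by maximizing $r$ subject to (1.1). Our aim is to evaluate this optimum analytically.

### 1.2 Earlier results on optimal methods.

A method has *linear order* $q$ if $b^TA^{k-1}e=1/k!$ for $1\le k\le q$. Let $C(s,p,q)$ be the supremum of $R(K)$ over all $s$-stage methods with classical order at least $p$ and linear order at least $q$. Put $C_{s,p}=C(s,p,p)$, and let $c_{s,p}$ be the corresponding supremum over SDIRK methods.

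Ferracina & Spijker (2005, 2008) conjectured the values of $c_{s,2}$ and $c_{s,3}$. Ketcheson, Macdonald & Gottlieb (2009) found the same values numerically among all methods, and conjectured that optimal implicit methods are always diagonally implicit. Kocsis & Németh (2014) settled order two for DIRK methods. Weng, Yu & Zhu (2026) and Gottlieb et al. (2026) then proved

$$C_{s,2}=c_{s,2}=2s,\qquad C_{s,3}=c_{s,3}=s-1+\sqrt{s^2-1}\quad(s\ge2).\tag{1.2}$$

For order four, (1.2) gives only $C_{s,4}<2s-1$. Numerical values for $s\le11$ are in Ketcheson, Macdonald & Gottlieb (2009). Conde, Gottlieb, Grant & Shadid (2017) computed methods with $q>p$. They observed that, for given $q$, raising $p$ to four costs little.

### 1.3 Outline of the paper.

In Section 2 we state two theorems. They give the first two terms, for $s\to\infty$, of $c_{s,4}$ and of $C(s,p,q)$ with fixed $p\le4\le q$.

Sections 3 and 4 contain the upper bounds. We use the variables of Kocsis & Németh (2014), and the connection with absorbing Markov chains found by Weng, Yu & Zhu (2026) and Gottlieb et al. (2026). Moment problems were applied to explicit methods for linear equations by Ait-Haddou (2021).

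In Section 5 we construct methods that match the bounds. Section 6 lists what remains open.

## 2 The optimal coefficients for large $s$.

### 2.1 Formulation of the main theorems.

For real $g$, define numbers $\mu_n(g)$ and matrices $H_m(g)$ by

$$\exp\!\big(g\theta^2-\tfrac23\theta^3\big)=\sum_{n\ge0}\mu_n(g)\frac{\theta^n}{n!},\qquad H_m(g)=\big(\mu_{i+j}(g)\big)_{i,j=0}^m .$$

For $m\ge2$, let $\gamma_m$ be the largest real zero of $\det H_m$. It exists by Lemma 2.4 below. One finds $\det H_2=16(g^3-1)$ and $\det H_3=768(g^6-4g^3-3)$, so that

$$\gamma_2=1,\qquad \gamma_3=(2+\sqrt7)^{1/3}.$$

**Theorem 2.1.** *Fix $q\ge4$, put $m=\lfloor q/2\rfloor$, and let $s\to\infty$.*

(a) *Uniformly over all $s$-stage methods of linear order at least $q$,*
$$R(K)\le 2s-\gamma_ms^{2/3}+O(s^{1/3}).$$

(b) *There are $s$-stage DIRK methods, of classical order at least four and linear order at least $q$, with at most two distinct diagonal entries and*
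$$R(K)\ge 2s-\gamma_ms^{2/3}-\begin{cases}O(s^{1/2})&\text{if $q$ is even},\\ o(s^{2/3})&\text{if $q$ is odd}.\end{cases}$$

*Hence $C(s,p,q)=2s-\gamma_ms^{2/3}+o(s^{2/3})$ for $1\le p\le4$.*

**Theorem 2.2.** *As $s\to\infty$,*
$$c_{s,4}=2s-(8/5)^{1/3}s^{2/3}+o(s^{2/3}).$$

The equality of the two optima in (1.2) therefore does not extend to order four.

**Corollary 2.3.** *As $s\to\infty$, we have $C_{s,4}=2s-s^{2/3}+O(s^{1/2})$ and*
$$(C_{s,4}-c_{s,4})/s^{2/3}\to(8/5)^{1/3}-1=0.1696\ldots$$

The proofs will be completed in Section 5.3. Constants denoted by $C$, or implied by $O$, may depend on $q$ but not on $s$.

### 2.2 A lemma on the constants $\gamma_m$.

Let $\mathcal L_g$ be the linear functional on polynomials with $\mathcal L_g(x^n)=\mu_n(g)$. Differentiating the generating function with respect to $g$ and $\theta$ gives

$$\tfrac{d}{dg}\mathcal L_g(f)=\mathcal L_g(f''),\qquad \mathcal L_g(xf)=2g\,\mathcal L_g(f')-2\mathcal L_g(f'').\tag{2.1}$$

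**Lemma 2.4.** *Let $m\ge2$. Then $\gamma_m$ exists, and the matrices $H_m(g)$, $g>\gamma_m$, and $H_{m-1}(\gamma_m)$ are positive definite. There is a monic polynomial $\chi$ of degree $m$ such that, at $g=\gamma_m$,*
$$\mathcal L_g(\chi f)=0\quad(\deg f\le m),\qquad \tfrac d{dg}\mathcal L_g(\chi^2)>0.$$

*Proof.* 1. Consider the set of $g$ for which $H_m(g)$ is positive semidefinite. It is closed, and it lies in $[0,\infty)$ because $\mu_2=2g$. It contains all large $g$, because $\mu_n(g)/(2g)^{n/2}$ tends to the $n$th standard normal moment. Let $g_0$ be its minimum. Then $H_m(g_0)$ is singular.

Let $g>g_0$, and let $f\neq0$ have degree at most $m$. Then $\mathcal L_g(f^2)$ is the average of the polynomial $z\mapsto\mathcal L_{g_0}(f(\cdot+z)^2)$ under the centred normal distribution with variance $2(g-g_0)$. This polynomial is nonnegative and has the same leading term as $f(z)^2$. So $H_m(g)$ is positive definite, and $g_0=\gamma_m$.

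2. Write $\mathcal L=\mathcal L_{\gamma_m}$, and let $\chi$ be monic of least degree with $\mathcal L(\chi^2)=0$. Then $1\le\deg\chi\le m$ and $\mathcal L(\chi'^2)>0$. The Cauchy-Schwarz inequality gives $\mathcal L(\chi f)=0$ for $\deg f\le m$. By (2.1),
$$\tfrac d{dg}\mathcal L_g(\chi^2)\big|_{g=\gamma_m}=2\mathcal L(\chi'^2)>0,\qquad \mathcal L(\chi\cdot x\chi)=-4\mathcal L(\chi'^2)\ne0.$$
The last relation forces $\deg(x\chi)>m$. Thus $\deg\chi=m$, and $H_{m-1}(\gamma_m)$ is positive definite. ■

In particular $1=\gamma_2<\gamma_3<\cdots$.

### 2.3 Normalized schemes and their order conditions.

By a *scheme* we mean any pair $(A,b)$. Its *length* is $t=b^Te$, and it is *admissible* if (1.1) holds with $r=1$. When $t>0$, its order means the order of the method $(A/t,b/t)$.

If a consistent method has $R(K)\ge r>0$, then $(rA,rb)$ is admissible of length $r$, by Theorem 1.1 (i). Conversely, an admissible scheme of length $t>0$ gives a method with $R\ge t$.

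Put $c=Ae$, and take products and powers of vectors component-wise. We define

$$\varphi(z)=1+zb^T(I-zA)^{-1}e,\qquad \log\varphi(z)=tz+\sum_{n\ge2}\lambda_n\frac{z^n}{n!},$$
$$d=A^Tb-b\cdot(te-c),\qquad \rho=Ac-\tfrac12c^2,\qquad D_k=d^Tc^k,$$
$$\Gamma=4b^Tc^3-t^4-6D_2,\qquad \omega=d^T\rho-\tfrac14D_0^2.$$

Direct expansion gives

$$\lambda_2=D_0=2b^Tc-t^2,\qquad -\tfrac12\lambda_3=3b^Tc^2-t^3-3D_1.\tag{2.2}$$

**Lemma 2.5.** *Let $q\ge4$. A scheme of positive length has classical order at least four and linear order at least $q$ if and only if*
$$\lambda_2=\dots=\lambda_q=0,\qquad D_1=D_2=\Gamma=\omega=0.$$

*Proof.* By homogeneity we may take $t=1$. The conditions on the $\lambda_n$ express linear order $q$; assume them. Then $D_1=0$ means $b^Tc^2=\frac13$. Given this, $D_2=\Gamma=0$ means $b^Tc^3=\frac14$ and $b^TAc^2=\frac1{12}$. Given these as well, $\omega=b^T(c\cdot Ac)-\frac18$. These are the four remaining conditions for order four. ■

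We write $\kappa_n(X)$ for the $n$th cumulant of a random variable $X$, that is, the $n$th derivative of $\log\mathbb E e^{\theta X}$ at $\theta=0$.

## 3 An upper bound for arbitrary Runge-Kutta methods.

### 3.1 Two lemmas on the stability function.

For an admissible scheme with $s$ stages, put

$$N=I+A,\quad P=I-N^{-1},\quad v=e-Pe,\quad w^T=b^TN^{-1},\quad w_0=1-w^Te .$$

Admissibility says that $P,v,w,w_0$ are nonnegative. Since $I-P$ is invertible, the Perron-Frobenius theorem shows that $P$ and its principal submatrices have spectral radius less than 1. For small $\theta$,

$$G(\theta):=\varphi\Big(\frac\theta{1-\theta}\Big)=w_0+w^T\big((1-\theta)I-P\big)^{-1}v.\tag{3.1}$$

Call $\Psi$ an *exponent* if
$$\Psi(\theta)=\alpha\theta+\int_0^\infty(e^{\theta x}-1)\,\nu(dx),$$
where $\alpha\ge0$ and $\nu$ is a finite nonnegative measure with exponentially decaying tail.

**Lemma 3.1.** *Near $\theta=0$, the function $G$ is a finite convex combination of products $\prod_{k=1}^s(1-\Psi_k)^{-1}$, in which each $\Psi_k$ is an exponent.*

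Elimination of a single state is also used for the third-order bound by Weng, Yu & Zhu (2026) and Gottlieb et al. (2026). Repeating it, as we do here, amounts to the classical loop erasure of a Markov chain.

*Proof.* For an index set $S$, put $Z_S(\theta)=((1-\theta)I-P_{SS})^{-1}$ and $x^S=Z_Sv_S$. Let $i\in S$ and $S'=S\setminus\{i\}$. Block elimination gives
$$x_i^S=\frac{v_i+P_{iS'}x^{S'}}{\Delta(\theta)},\qquad \Delta(\theta)=1-\theta-P_{ii}-P_{iS'}Z_{S'}(\theta)P_{S'i}.$$
Here $\Delta(0)=1/Z_S(0)_{ii}>0$. Moreover
$$Z_{S'}(\theta)=\int_0^\infty e^{\theta x}e^{x(P_{S'S'}-I)}\,dx,$$
where the matrix exponential is nonnegative and decays exponentially. Hence $\Delta=\Delta(0)(1-\Psi)$ for an exponent $\Psi$.

By induction, $x_i^S$ is a nonnegative combination of products of at most $|S|$ factors $(1-\Psi)^{-1}$. Insert this in (3.1), and fill up short products with $\Psi=0$. The coefficients sum to $G(0)=1$. ■

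We next divide $\varphi$ by $((1+z)/(1-z))^s$, the stability function of the optimal second-order scheme, and substitute $z=\theta/(1+\theta)$. The quotient turns out to be close to a moment generating function.

**Lemma 3.2.** *For an admissible $s$-stage scheme and real $\delta$, let*
$$W(\theta)=e^{\delta\theta}(1+2\theta)^{-s}\varphi\Big(\frac\theta{1+\theta}\Big).$$
*There is a real random variable $X$, with finite moments, such that*
$$|W^{(n)}(0)-\mathbb EX^n|\le C\,(1+\mathbb EX^{2m})^{(n-1)/(2m)}\qquad(1\le n\le2m).\tag{3.2}$$
*The constant $C$ depends only on $m$.*

*Proof.* 1. We have $\varphi(\theta/(1+\theta))=G(\theta/(1+2\theta))$. By Jensen's inequality, (3.2) is preserved under convex combinations of the functions $W$ and of the distributions of $X$. So we may assume that $G$ is a single product from Lemma 3.1.

Consider one factor, and write $\Psi(\theta)-2\theta=\sum_{j\ge1}\psi_j\theta^j/j!$. Note that $\psi_2\ge0$. The corresponding factor of $W$ is $(1-\widetilde\Psi)^{-1}$, where
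$$\widetilde\Psi(\theta)=(1+2\theta)\Psi\Big(\frac\theta{1+2\theta}\Big)-2\theta=\sum_{j\ge1}\psi_j\frac{\theta^j}{j!}(1+2\theta)^{1-j}.\tag{3.3}$$

There is a compound Poisson process with drift whose moment generating function at time $x$ is $\exp(x(\Psi(\theta)-2\theta))$. Evaluating it at an independent standard exponential time gives a random variable $Y$ with
$$\mathbb Ee^{\theta Y}=\Big(1-\sum_{j\ge1}\psi_j\theta^j/j!\Big)^{-1}.\tag{3.4}$$
Take independent variables $Y_k$ of this kind, one for each factor, and put $X=\delta+\sum_kY_k$.

2. Give $\psi_j$ the weight $j$. By (3.4), $\psi_j$ is a linear combination of products of moments of $Y$ whose orders sum to $j$. By Hölder's inequality, a monomial in the $\psi_j$ of weight $l$, $2\le l\le 2m$, is therefore at most $C\,\mathbb E|Y|^l$ in absolute value.

Since $\operatorname{Var}Y=\psi_1^2+\psi_2\ge(\mathbb EY)^2$, we have $\mathbb E|Y|^l\le2^l\,\mathbb E|Y-\mathbb EY|^l$. For the independent centred variables $\bar Y_k=Y_k-\mathbb EY_k$, the Marcinkiewicz-Zygmund inequality (Chow & Teicher (1997, Section 10.3)) supplies the middle step in
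$$\sum_k\mathbb E|\bar Y_k|^l\le\mathbb E\Big(\sum_k\bar Y_k^2\Big)^{l/2}\le C\,\mathbb E\Big|\sum_k\bar Y_k\Big|^l\le C\,2^l\,\mathbb E|X|^l.$$
Put $\ell=(1+\mathbb EX^{2m})^{1/(2m)}\ge1$. A monomial of weight $l$, summed over all $s$ factors, is thus $O(\ell^l)$.

3. By (3.3), $\widetilde\Psi^{(j)}(0)-\psi_j$ is a fixed linear combination of $\psi_2,\dots,\psi_{j-1}$. Hence the $n$th Taylor coefficient of $\log W-\log\mathbb Ee^{\theta X}$ is the sum, over the factors, of a fixed polynomial whose monomials have weights between $2$ and $n-1$. By Part 2, it is $O(\ell^{n-1})$ for $n\le 2m$. The $n$th coefficient of $\mathbb Ee^{\theta X}$ is $O(\ell^n)$. Exponentiating the difference of the logarithms and multiplying the two series gives (3.2). ■

### 3.2 Proof of Theorem 2.1 (a).

Put $\sigma=s^{1/3}$, with $s$ large. Suppose that a method of linear order at least $q$ has $R(K)\ge r=2s-g\sigma^2$, where $0\le g\le\gamma_m$. The following estimates are uniform in $g$ and in the method.

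Apply Lemma 3.2 to $(rA,rb)$ with $\delta=2s-r$. Up to terms of degree greater than $2m$,
$$\log W(\theta)=\delta\theta-s\log(1+2\theta)+\frac{r\theta}{1+\theta}=\delta\theta^2-\big(\tfrac23s+\delta\big)\theta^3+\sum_{n=4}^{2m}O(s)\,\theta^n .$$
It follows that $\sigma^{-n}W^{(n)}(0)=\mu_n(g)+O(1/\sigma)$ for $n\le2m$.

The case $n=2m$ of (3.2) now gives $\mathbb EX^{2m}=O(\sigma^{2m})$. Using (3.2) again,
$$\mathbb E(X/\sigma)^n=\mu_n(g)+O(1/\sigma)\qquad(0\le n\le2m).$$
Since $\mathbb E\chi(X/\sigma)^2\ge0$, we obtain $\mathcal L_g(\chi^2)\ge-C/\sigma$.

By Lemma 2.4, $\mathcal L_g(\chi^2)$ vanishes at $\gamma_m$ and has a positive derivative there. The last inequality thus fails for $g=\gamma_m-C'/\sigma$, if $C'$ is a sufficiently large constant and $s$ is large. Therefore $R(K)<2s-\gamma_m\sigma^2+C'\sigma$. ■

## 4 A stronger upper bound for SDIRK methods.

Section 3 used only the linear order conditions. For SDIRK methods the conditions $D_1=D_2=0$ impose a further restriction, which is measured by the following lemma.

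**Lemma 4.1.** *Let $\nu$ be a probability measure on $[0,1]$ with $\int f\,d\nu=\int_0^1f(x)\,dx$ for all polynomials $f$ of degree at most two. Then $\sum_x\nu(\{x\})^2\le\frac58$.*

*Proof.* An atom in $[0,\frac13]$, $[\frac13,\frac23]$ or $[\frac23,1]$ has mass at most $\frac34$, as one sees by taking $f=(1-x)^2$, $x(1-x)$ or $x^2$, respectively. If $\beta\le\frac34$ is the largest mass, the sum is at most $\min\{\beta,\ \beta^2+(1-\beta)^2\}\le\frac58$. ■

**Proposition 4.2.** *Let $g>0$. If, for infinitely many $s$, an $s$-stage SDIRK method of order at least four has $R(K)\ge2s-gs^{2/3}$, then $g^3\ge8/5$.*

The martingale in the proof is a discrete version of the one used by Aldous & Shepp (1987). We also need Pearson's inequality
$$\kappa_3^2\le\kappa_2(\kappa_4+2\kappa_2^2).\tag{4.1}$$
For a centred variable $Y$, this is $\operatorname{Cov}(Y,Y^2)^2\le\operatorname{Var}Y\cdot\operatorname{Var}Y^2$.

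*Proof.* 1. *A Markov chain.* Put $\delta=gs^{2/3}$ and $r=2s-\delta$, and pass to the admissible scheme of length $r$. The matrix $N$ has a constant diagonal $a\ge1$. So $Q=I-aN^{-1}$ is strictly lower triangular, with $Q\ge0$ and $Qe\le e$.

Let $X_1,X_2,\dots$ be the Markov chain on $\{0,\dots,s\}$ with initial distribution $(w_0,w)$ and transition probabilities $Q$, the missing mass going to the absorbing state $0$. It decreases strictly until absorption. Let $n\le s$ be the number of nonzero states visited, and put $L=an$.

By (3.1), $G(\theta)=\mathbb E(1-a\theta)^{-n}$. The order conditions give $\log G(\theta)=r\theta/(1-\theta)+O(\theta^5)$. Substituting $\theta=(1-e^{-az})/a$, we obtain
$$\mathbb EL=r,\qquad V:=\operatorname{Var}L=r(2-a),\qquad \kappa_3(L)=r(a^2-6a+6),$$
while $\kappa_4(L)/r$ is a fixed polynomial in $a$. From $V\ge0$ and $r\le as$ we get $0\le2-a\le\delta/s$. Therefore
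$$V\le2\delta,\qquad \kappa_3(L)\sim-4s,\qquad\kappa_4(L)=O(s),\qquad \mathbb E(s-n)\le\delta/2.\tag{4.2}$$
By (4.1), $V$ has the exact order $s^{2/3}$. Hence $\mathbb E(L-r)^4=(3+o(1))V^2$.

Put $h=Ne=e+c$ and $h_0=0$. Since $h=ae+Qh$, the variables
$$M_k=a\min(k-1,n)+h_{X_k}-r\qquad(1\le k\le s+1)$$
form a martingale ending at $L-r$. At all stopping times its fourth moment is thus $O(V^2)$. Its second moment is at most $V$ and is nondecreasing in the stopping time.

The functions $\Phi_s(x)=\mathbb EM_{\lceil xs\rceil}^2/V$, $0<x<1$, are nondecreasing with values in $[0,1]$. By Helly's theorem, they converge pointwise along a subsequence to a function $\Phi$. Let $\nu$ be the probability measure on $[0,1]$ with $\nu([0,x])=\Phi(x)$ at the continuity points of $\Phi$.

2. *The measure $\nu$ satisfies the assumption of Lemma 4.1.* From $N=a(I-Q)^{-1}$ we have
$$b_j=a\sum_k\mathbb P(X_k=j),\qquad (b^TN)_j=a^2\sum_kk\,\mathbb P(X_k=j).$$
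Consequently
$$d_j=(b^TN)_j-b_j(r+2-h_j)=a\sum_k\mathbb E\big[(M_k+a-2)\,1_{X_k=j}\big].$$

Fix a polynomial $f$ of degree at most two. Since $D_0=D_1=D_2=0$, we have $\sum_jd_jf(1-h_j/r)=0$. With $t_k=a(k-1)/r$, this reads
$$a\,\mathbb E\sum_{k\le n}M_kf(t_k-M_k/r)=(2-a)\sum_jb_jf(1-h_j/r)=V\Big(\int_0^1f+o(1)\Big).\tag{4.3}$$
The last equality uses $b^Tc^k=r^{k+1}/(k+1)$ for $k\le2$.

Expand $f$ around $t_k$ in the left-hand member. The term containing $f''$ is $O(sV^{3/2}/r^2)=o(V)$.

The event $k\le n$ is determined by $X_k$. By the martingale property, the term containing $f(t_k)$ therefore equals $\mathbb E[(L-r)\,a\sum_{k\le n}f(t_k)]$. Since $L/r$ is bounded,
$$a\sum_{k\le n}f(t_k)=r\int_0^{L/r}f+O(1)=r\int_0^1f+f(1)(L-r)+O\Big(1+\frac{(L-r)^2}r\Big).$$
So this term is $f(1)V+o(V)$.

The remaining term is $-(a/r)\sum_{k\le s}f'(t_k)\,\mathbb E[M_k^21_{k\le n}]$. By the Cauchy-Schwarz inequality, omitting the indicators changes it by at most $CV(\mathbb E(s-n)/s)^{1/2}=o(V)$.

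Dividing (4.3) by $V$ and passing to the limit, we get
$$\int f\,d\nu=f(1)-\int_0^1f'\Phi=\int_0^1f.$$

3. *Cutting the chain.* Fix $0=y_0<y_1<\dots<y_l=1$, with $\Phi$ continuous at the interior points. Put $I_1=[0,y_1]$ and $I_i=(y_{i-1},y_i]$ for $i>1$.

By (4.2), only $O(s^{5/6})$ states are missed with probability greater than $s^{-1/6}$. We can therefore choose states $j_i$, $0<i<l$, with $j_i/s\to1-y_i$, such that the event $\mathcal G$ that all of them are visited has probability tending to 1.

Let $k_i$ be the first $k$ with $X_k\le j_i$. Then $n-j_i\le k_i-1\le s-j_i$, so $k_i/s\to y_i$ in probability. For $0<y'<y_i<y''<1$, truncating $k_i$ to $[\lceil y's\rceil,\lceil y''s\rceil]$ changes it only with probability $o(1)$. By the fourth-moment bound, this changes $\mathbb EM_{k_i}^2$ by $o(V)$. All limit points of $\mathbb EM_{k_i}^2/V$ thus lie between $\Phi(y')$ and $\Phi(y'')$, and hence equal $\Phi(y_i)$.

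Put $Y_i=(M_{k_i}-M_{k_{i-1}})/\sqrt V$, with $M_{k_0}=0$ and $M_{k_l}=L-r$. These martingale increments have mean zero and bounded fourth moments, and $\mathbb EY_i^2\to\nu(I_i)$.

4. *Conclusion.* Condition on $\mathcal G$. By the Markov property, the $Y_i$ become independent. By Hölder's inequality, the moments of order at most three of the $Y_i$ and of $Y=\sum_iY_i$ change by $o(1)$. The fourth moment of $Y$ is at most $(3+o(1))/\mathbb P(\mathcal G)$. The conditional cumulants therefore satisfy
$$\kappa_2(Y)=1+o(1),\qquad \kappa_3(Y)=\kappa_3(L)/V^{3/2}+o(1),\qquad\kappa_4(Y)\le o(1),$$
where $\kappa_3(L)$ still denotes the unconditional cumulant.

Cumulants of independent variables add. Applying (4.1) to each $Y_i$, and then the Cauchy-Schwarz inequality, gives
$$\kappa_3(Y)^2\le\kappa_2(Y)\Big(\kappa_4(Y)+2\sum_i\kappa_2(Y_i)^2\Big).$$
By (4.2), the left-hand member is at least $2/g^3-o(1)$. Hence $g^{-3}\le\sum_i\nu(I_i)^2$.

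If the partition has mesh $\varepsilon$, this sum is at most $(\nu\times\nu)\{|x-y|\le\varepsilon\}$. Letting $\varepsilon\to0$ and using Lemma 4.1, we obtain $g^{-3}\le\frac58$. ■

## 5 Constructing asymptotically optimal methods.

Our methods consist almost entirely of slightly perturbed implicit midpoint steps. At one or two places, several short integrations of different lengths are averaged. Correcting a long chain of simple steps by a single average is an idea found in the explicit third-order methods of Ketcheson (2008).

### 5.1 Compositions, averages and runs.

The *composition* of schemes applies them in succession. An *average* applies them to the same starting value and takes a convex combination of the results. Admissibility means that the stages and the result are convex combinations of the starting value and the vectors $y_j+\Delta tF(y_j)$, with coefficients $(v,P)$ and $(w_0,w)$. Both operations therefore preserve admissibility. They also preserve triangularity and the diagonal entries.

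In a composition, let $T_i$ be the total length of the pieces preceding piece $i$. On that piece, the definitions give
$$c=c^{(i)}+T_ie,\qquad d=d^{(i)},\qquad \rho=\rho^{(i)}+\tfrac12\sum_{l<i}D_0^{(l)}e .$$
Stability functions multiply. Using (2.2), we obtain
$$\begin{aligned}
\lambda_n&=\sum_i\lambda_n^{(i)},& D_k&=\sum_i\sum_{l=0}^k\binom kl T_i^{k-l}D_l^{(i)},\\
\omega&=\sum_i\omega^{(i)},&\Gamma&=\sum_i\big(\Gamma^{(i)}-2T_i\lambda_3^{(i)}\big).
\end{aligned}\tag{5.1}$$

In an average with weights $\pi_j$ and lengths $t_j$, we have $t=\sum\pi_jt_j$ and $\varphi=\sum\pi_j\varphi_j$. On branch $j$, the vectors $c$ and $\rho$ are unchanged, and
$$b=\pi_jb^{(j)},\qquad d=\pi_j\big(d^{(j)}+(t_j-t)b^{(j)}\big).\tag{5.2}$$

The *step* $(\alpha,\beta)$ is the one-stage scheme $A=\alpha$, $b=\beta$. It is admissible if $\alpha\ge0$ and $0\le\beta\le1+\alpha$. It has
$$d=\lambda_2=\beta(2\alpha-\beta),\qquad\lambda_3=2\alpha^3+2(\beta-\alpha)^3.\tag{5.3}$$

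A *run* of type $(\alpha,\beta)$ and length $t$, with $\beta>0$, consists of $\lfloor t/\beta\rfloor$ such steps and one step $(\alpha,\beta')$ making up the remaining length. A step $(\alpha,0)$ contributes nothing to (5.1). So the quantities in (5.1) depend continuously on $\alpha,\beta,t$, even where the number of steps changes.

### 5.2 Reduction to a finite system of equations.

Fix $q\ge4$. A *design* consists of

- a step function $\eta$ on $[0,1]$ with positive integral;
- points $0\le x_1<\dots<x_J<1$, none of which is a jump point of $\eta$;
- nonconstant random variables $\xi_1,\dots,\xi_J$ with mean zero and finitely many values.

We consider the equations
$$\sum_i\kappa_2(\xi_i)x_i^k-2\int_0^1\eta(x)x^k\,dx=0\qquad(k=0,1,2),\tag{5.4.a}$$
$$\sum_i\kappa_3(\xi_i)x_i^k+\frac4{k+1}=0\qquad(k=0,1),\tag{5.4.b}$$
$$\sum_i\kappa_n(\xi_i)=0\qquad(4\le n\le q).\tag{5.4.c}$$

In a *family* of designs, all values, jump points, positions and probabilities depend smoothly on a parameter vector in an open set, their numbers being fixed. A solution of (5.4) in the family is *regular* if the Jacobian matrix has full row rank there.

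**Proposition 5.1.** *Suppose that a family contains a regular solution of (5.4), with $\int_0^1\eta=g$. Then, for all large $s$, there is an $s$-stage DIRK method of classical order at least four and linear order at least $q$, with*
$$R(K)\ge2s-gs^{2/3}-O(s^{1/2}).$$
*Its diagonal entries are positive. If each $\eta$ in the family takes at most $l$ values, so does the diagonal. The implied constant depends on the family.*

*Proof.* 1. *The scheme.* Take a design, an additional parameter $\Lambda>0$, and a large real number $\sigma$. Cut $[0,1]$ at the $x_i$ and at the jumps of $\eta$. To each subinterval $I$, assign a run of length $2\sigma^3|I|$ and type $(a-1,a)$, where $a=2-\eta|_I/\sigma$. Compose these *main runs* from left to right, inserting a *block* at each $x_i$.

Suppose that $\xi_i$ takes the values $u_j$ with probabilities $\pi_j$. Its block is the average, with weights $\pi_j$, of runs of length
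$$t_j=\Lambda\sigma^{3/2}+u_j\sigma$$
and type $(\alpha,2\alpha-\varepsilon_j)$. Here $\alpha=1-(\max\eta)/\sigma<1$, while $\varepsilon_j=1$ for the largest $u_j$ and $\varepsilon_j=0$ otherwise. Put $\zeta_i=\sum_j\pi_j\varepsilon_ju_j>0$.

For large $\sigma$, the scheme is admissible and has the required diagonal. Its length is at least $2\sigma^3$, and its number of stages is
$$\sigma^3+\tfrac12\sigma^2\int_0^1\eta+O(\sigma^{3/2}).\tag{5.5}$$
All estimates in this proof are locally uniform in the parameters.

2. *Estimates for a block.* The block at $x_i$ has length $t=\Lambda\sigma^{3/2}$. Each branch has $\lambda_n=O(\sigma^{3/2})$ for $2\le n\le q$. So the Taylor coefficients of $e^{-t\theta/\sigma}\varphi(\theta/\sigma)$, up to degree $q$, differ by $O(\sigma^{-1/2})$ from those of $\mathbb Ee^{\theta\xi_i}$. Therefore
$$\lambda_n=\sigma^n\big(\kappa_n(\xi_i)+O(\sigma^{-1/2})\big).$$

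By (5.2), (5.3) and the composition rule for $\rho$, we have on branch $j$, component-wise,
$$d=\pi_j(u_j\sigma+O(1))\,b^{(j)},\qquad c=O(\sigma^{3/2}),\qquad\rho=\tfrac12\varepsilon_jc+O(1).$$
Also $(b^{(j)})^Tc^k=t_j^{k+1}/(k+1)+O(t_j^k)$, because the left-hand member is a Riemann sum with bounded spacing. It follows that
$$D_1=O(\sigma^4),\qquad D_2=O(\sigma^{11/2}),\qquad\Gamma=O(\sigma^{11/2}),$$
$$4\omega=\sigma^4\big(\Lambda^2\zeta_i-\kappa_2(\xi_i)^2+O(\sigma^{-1/2})\big).$$

3. *Estimates for the whole scheme.* By (5.3), a full step of a main run has $\lambda_2=-a\eta/\sigma$ and $\lambda_3=4+O(1/\sigma)$. For every single step, the quantities $\lambda_n,D_k,\Gamma,\omega$ under consideration are $O(1)$. A piece at position $x\in[0,1]$ starts at $T=2\sigma^3x+O(\sigma^{3/2})$.

Insert these facts and Part 2 in (5.1). Up to errors $O(\sigma^{-1/2})$, the quantities
$$\frac{D_k}{\sigma^2(2\sigma^3)^k}\ \ (k=0,1,2),\qquad \frac{\lambda_3}{\sigma^3},\quad -\frac{\Gamma}{4\sigma^6},\qquad\frac{\lambda_n}{\sigma^n}\ \ (4\le n\le q),\qquad\frac{4\omega}{\sigma^4}\tag{5.6}$$
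equal, in this order, the left-hand members of (5.4) and the number
$$\Lambda^2\sum_i\zeta_i-\sum_i\kappa_2(\xi_i)^2.\tag{5.7}$$

4. *Solving the order conditions exactly.* Let $\mathcal F_\sigma$ be the vector (5.6), regarded as a continuous function of the parameters including $\Lambda$. Let $\mathcal F$ be its smooth limit. At the given regular solution, choose $\Lambda>0$ so that (5.7) vanishes. Since $\Lambda$ does not occur in (5.4), this is a zero of $\mathcal F$ with surjective derivative.

Let $\mathcal H$ be a smooth local right inverse of $\mathcal F$ that maps $0$ to this zero. For a suitable $C$ and all large $\sigma$, the continuous map
$$y\mapsto y-\mathcal F_\sigma(\mathcal H(y))$$
sends the ball $|y|\le C\sigma^{-1/2}$ into itself. By Brouwer's theorem it has a fixed point. The corresponding scheme makes (5.6) vanish, so it has the required orders by Lemma 2.5.

For this scheme $\int\eta=g+O(\sigma^{-1/2})$. By (5.5), it has at most $\sigma^3+\frac12g\sigma^2+C'\sigma^{3/2}$ stages. Given $s$, choose $\sigma$ by
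$$\sigma^3=s-\tfrac12gs^{2/3}-C's^{1/2}.$$
There are then at most $s$ stages, and we append steps $(\alpha,0)$ to reach exactly $s$. The resulting method has $R(K)\ge2\sigma^3$. ■

### 5.3 Proof of Theorems 2.1 (b) and 2.2.

We use the following form of Gaussian quadrature; see Akhiezer (1965, Chapter 1). Let $m_0=1,m_1,\dots,m_{2k-1}$ be real numbers with $(m_{i+j})_{i,j<k}$ positive definite. Then they are the moments of a random variable with exactly $k$ values, namely the simple real zeros of the monic orthogonal polynomial of degree $k$. Its values and probabilities thus depend smoothly on these moments, or equivalently on its first $2k-1$ cumulants.

*Proof of Theorem 2.1 (b).* 1. Take $J=1$ and $\eta=\eta_0+\eta_11_{[y-1/4,\,y+1/4]}$. For $g>0$, equations (5.4.a), (5.4.b) hold with
$$x_1=y=\tfrac12,\qquad\eta_0=-\tfrac13g,\qquad\eta_1=\tfrac83g,\qquad\kappa_2(\xi_1)=2g,\qquad\kappa_3(\xi_1)=-4.$$
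The Jacobian of (5.4.b) with respect to $(\kappa_3,x_1)$ is invertible. So is that of (5.4.a) with respect to $(\eta_0,\eta_1,y)$, because the integrals $\int\eta(x)(x-\frac12)^kdx$, $k=0,1,2$, have Jacobian matrix
$$\begin{pmatrix}1&1/2&0\\0&0&\eta_1/2\\1/12&1/96&0\end{pmatrix}.$$
The system is block triangular. It therefore remains to satisfy (5.4.c), with a surjective derivative with respect to cumulants other than $\kappa_3$.

2. Let $q=2m+1$, and fix $g>\gamma_m$. Since $H_m(g)$ is positive definite, there is a variable $\xi_1$ with $m+1$ values and moments $\mu_0(g),\dots,\mu_q(g)$. It satisfies (5.4.c), and its cumulants $\kappa_2,\dots,\kappa_q$ can be varied freely. So Proposition 5.1 applies. As $g>\gamma_m$ is arbitrary, the assertion follows for odd $q$.

3. Let $q=2m$. Since $H_{m-1}(\gamma_m)$ is positive definite, we can take $\xi_1$ with $m$ values, and with $\kappa_2,\dots,\kappa_{2m-1}$ as free parameters near $(2\gamma_m,-4,0,\dots,0)$.

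At the parameter values $(2g,-4,0,\dots,0)$, the moments of $\xi_1$ of order below $2m$ are the $\mu_n(g)$. Hence
$$\kappa_{2m}(\xi_1)=\mathbb E\xi_1^{2m}-\mu_{2m}(g)=\mathbb E\chi(\xi_1)^2-\mathcal L_g(\chi^2).$$
At $g=\gamma_m$, the values of $\xi_1$ are the zeros of $\chi$. The smooth nonnegative function $\mathbb E\chi(\xi_1)^2$ of $g$ thus vanishes there, together with its derivative. By Lemma 2.4, $\kappa_{2m}=0$ and $\partial\kappa_{2m}/\partial g<0$ at that point. We have a regular solution with $g=\gamma_m$, and Proposition 5.1 gives the assertion for even $q$. ■

*Proof of Theorem 2.2.* The upper bound follows from Proposition 4.2. For the lower bound, take $q=4$, $J=2$, $x_1=0$ and a constant function $\eta=g$. Let $\xi_i$ be the centred two-valued variable with variance $v_i>0$ and third cumulant $w_i$. Equality holds in (4.1) for such a variable, so $\kappa_4(\xi_i)=w_i^2/v_i-2v_i^2$.

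For each $g>0$, equations (5.4.a), (5.4.b) have the solution
$$x_2=\tfrac23,\qquad v_1=\tfrac12g,\quad v_2=\tfrac32g,\qquad w_1=-1,\quad w_2=-3.$$
It corresponds to the Radau rule with weights $\frac14,\frac34$, for which Lemma 4.1 is sharp. The Jacobian determinant with respect to these five unknowns is $\pm v_2x_2^3\neq0$.

Along this solution, (5.4.c) becomes
$$8/g-5g^2=0,$$
which has the simple root $g=(8/5)^{1/3}$. The solution is therefore regular, and Proposition 5.1, with $l=1$, provides SDIRK methods with
$$R(K)\ge2s-(8/5)^{1/3}s^{2/3}-O(s^{1/2}).\qquad ■$$

## 6 Open questions and final remarks.

At order four, Theorem 2.1 shows that fully implicit methods can improve on DIRK methods by at most $O(s^{1/2})$. This is an asymptotic form of the conjecture of Ketcheson, Macdonald & Gottlieb (2009). We have not proved the conjecture itself, and we do not know whether the remainder $O(s^{1/2})$ is sharp.

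Theorem 2.1 also confirms, for large $s$, the observation of Conde et al. (2017) that classical orders up to four cost little once the linear order is fixed. Their numerical optima for $s=9$, $p=2$ and $q=4,6$ are $12.81$ and $9.48$. These give $(2s-R)/s^{2/3}\approx1.20$ and $1.97$, compared with the limits $1$ and $\gamma_3\approx1.67$. Our methods come from a fixed-point argument for large $s$, and we make no claim about their efficiency for small $s$.

For classical orders five and six, Theorem 2.1 (a) gives
$$C_{s,5}\le2s-s^{2/3}+O(s^{1/3}),\qquad C_{s,6}\le2s-(2+\sqrt7)^{1/3}s^{2/3}+O(s^{1/3}).$$
The construction of Section 5 does not reach these orders, and their exact constants are not determined here.
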